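\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\DD}{\textup{DD}}
\newcommand{\DO}{\textup{DO}}
\newcommand{\PD}{\textup{PD}}
\newcommand{\DEO}{\textup{DEO}}
\newcommand{\Dis}{\textup{Dis}}
\DeclareMathOperator{\inter}{int}

\title{The Exact Price of Fair Classification\\
by Resampling and Group-Wise Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

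\begin{abstract}
A convenient route to a fair classifier is to resample the training data by
protected group and label, and then to train without constraints. Zeng, Jiang,
Cheng and Dobriban showed that this is Bayes-optimal under one standard parity
constraint when the classifier sees the protected attribute. We determine
exactly how much accuracy it can lose beyond that setting, at every disparity
level $\delta$.

Under equalized odds, the best resampled classifier, or equivalently the best
group-wise thresholding rule, has worst-case excess error
$(1-\sqrt{2\delta})^2/2$ and worst-case error ratio $1/(2\delta)$ for
$\delta<1/2$. It is always optimal for $\delta\ge1/2$. When the attribute is
unavailable at prediction time, the worst-case excess error is $(1-\delta)/2$
under demographic parity, and $(1-\delta)/(\sqrt2+\sqrt\delta)^2$ under
equality of opportunity or predictive equality. The error ratio is then
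unbounded. We also obtain sharp results for multi-class labels and for more
than two groups.

The lower bounds persist when every record may receive its own bounded weight.
They show that two extensions stated by Zeng et al.\ do not hold in general,
and the matching upper bounds are the strongest guarantees that can replace
them.
\end{abstract}

\section{Introduction}

A fairness intervention is easiest to adopt when it leaves the training
software untouched. Reweighting and resampling \cite{KC12,CW22} have this
property, since they only change how often each record is counted. It is
therefore useful to know how much accuracy one gives up by using them in place
of an arbitrary fair classifier.

Zeng, Jiang, Cheng and Dobriban \cite{ZJCD24} identified a setting in which
nothing is given up. Consider binary labels, two groups, and a bound $\delta$
on the violation of demographic parity, equality of opportunity, or predictive
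equality. If the classifier may use the protected attribute, the fair
Bayes-optimal classifier has one threshold per group. It is also the
unconstrained Bayes classifier of a distribution in which only the four
group-label proportions have been changed. This is the basis of their Fair Up-
and Down-Sampling method (FUDS).

They state two extensions of this result. One is that thresholding remains
optimal under equalized odds for every $\delta>0$ (their Section 4.3.2). The
other is that FUDS remains optimal when the attribute is withheld at prediction
time (their Appendix B.3.1). They also ask about pre-processing for multi-class
labels.

Much is known about the \emph{form} of optimal classifiers in these settings.
Hardt, Price and Srebro \cite{HPS16} observed that exact equalized odds can
require a point strictly below a group's ROC curve, which no single threshold
reaches. Thus the failure of thresholding at $\delta=0$ is known. Cruz and
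Hardt \cite{CH24} gave a linear program for $\delta>0$, and noted on one dataset
that a tolerance of $0.05$ removes the need for randomization. Jang, Shi and
Wang \cite{JSW22} tune one threshold per group to approximate equalized odds.
Without the attribute, the optimal threshold depends on the features
\cite{MW18}. Later characterizations cover many groups and labels
\cite{XZ24,YHC25,ZLF26}. The reductions method \cite{ABDLW18} reaches the
optimum through weighted classification, but it changes labels as well as
weights, and it mixes several classifiers. Finally, parity constraints can
favor classifiers that make some group worse off without helping another, which
is called levelling down \cite{MWR23,LLMO21,YCC26}.

To our knowledge, none of this work determines the accuracy lost by restricting
to thresholding or to resampling at a given disparity level. We find its exact
worst-case value; see Table~\ref{tab}. At $\delta=0.1$, the last three rows of
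the table are about $15$, $45$ and $30$ percentage points. These losses are
measured against the best classifier satisfying the \emph{same} constraint, so
they come on top of the cost of fairness itself.

\begin{table}[t]
\centering
\caption{The best fair resampled classifier compared with the fair
Bayes-optimal classifier, in the worst case over distributions. There are two
groups and two labels, and $0\le\delta<1$. The first row is the result of
\cite{ZJCD24}, under their assumptions. The other rows are proved here.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\hline
$A$ at test time & Constraint & Excess error & Error ratio\\\hline
Available & One of DD, DO, PD & $0$ & $1$\\
Available & Equalized odds & $(1-\sqrt{2\delta})_+^2/2$ & $\max\{1,1/(2\delta)\}$\\
Unavailable & DD & $(1-\delta)/2$ & $\infty$\\
Unavailable & DO or PD & $(1-\delta)/(\sqrt2+\sqrt\delta)^2$ & $\infty$\\\hline
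\end{tabular}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item \textbf{When thresholding fails under equalized odds:}
We give an explicit criterion for failure, and a closed form for the optimal
error whenever failure occurs (Proposition~\ref{prop:crit}). The Gaussian
simulation model of \cite{ZJCD24} is a counterexample to their theorem on
equalized odds (Corollary~\ref{cor:gauss}).

\item \textbf{The exact price with the protected attribute:}
For $K$ labels and parity of the class-wise error rates, the worst-case error
ratio is $\max\{1,(1-1/K)/\delta\}$. We also find the worst-case excess error
(Theorem~\ref{thm:aware}).

\item \textbf{The exact price without the protected attribute:}
In a simple logistic model, the only exactly fair resampled classifiers are
constant (Proposition~\ref{prop:logit}). We find the worst-case loss for all
three constraints (Theorem~\ref{thm:blind}).

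\item \textbf{Extensions:}
With three or more groups, the ratio under equalized odds becomes
$1+1/(2\delta)$ for all $0<\delta<1$ (Theorem~\ref{thm:multi}). All our
worst-case values are unchanged if bounded feature-dependent weights are
allowed.
\end{enumerate}

\textbf{Paper organization.} Section~\ref{sec:pre} defines the price of
resampling. Sections~\ref{sec:aware} and~\ref{sec:blind} compute it with and
without the protected attribute, and Section~\ref{sec:ext} treats more groups.
Section~\ref{sec:dis} concludes. The proofs are in the appendix.

\section{Fair Classification by Reweighting}\label{sec:pre}

We observe features $X\in\X$, a protected attribute $A$, and a label $Y$ in a
set $\Y$ of size $K\ge2$. Except in Section~\ref{sec:ext}, $A\in\{0,1\}$. When
$K=2$, we take $\Y=\{0,1\}$.

\textbf{Notation and Conventions.} We write $p_{a,y}=\P(A=a,Y=y)$,
$p_a=\P(A=a)$ and $\pi_y=\P(Y=y)$, and let $\pi=(\pi_y)_{y\in\Y}$. The error of
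a uniform guess is $\kappa=1-1/K$. The all-ones vector is $\one$, and
$t_+=\max\{t,0\}$. A positive number divided by zero is $\infty$.

Throughout, every $p_{a,y}$ is positive, and $X$ given $A=a,Y=y$ has a positive
density $g_{a,y}$ with respect to a common $\sigma$-finite measure. Positivity
prevents a zero weight from emptying part of the feature space, where the
resampled data would then say nothing about the prediction.

\subsection{Preliminaries}

A randomized classifier $f$ draws its prediction $\hY_f$ from a distribution on
$\Y$. It is \emph{aware} if this distribution may depend on $(X,A)$, and
\emph{blind} if it depends on $X$ only. For $K=2$, we identify $f$ with the
probability of predicting $1$. The class-wise errors and the risk are
\[
e_{a,y}(f)=\P(\hY_f\ne y\mid A=a,Y=y),\qquad
R(f)=\sum_{a,y}p_{a,y}\,e_{a,y}(f).
\]
We call $e_a=(e_{a,y})_{y\in\Y}$ the \emph{error vector} of group $a$.

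\begin{definition}[Disparity Measures]
For $K=2$, the violations of demographic parity, equality of opportunity and
predictive equality are
\[
\DD=\P(\hY_f=1\mid A=1)-\P(\hY_f=1\mid A=0),\qquad
\DO=e_{0,1}-e_{1,1},\qquad \PD=e_{1,0}-e_{0,0}.
\]
For any $K$, let $\DEO=\max_y|e_{1,y}-e_{0,y}|$. Given one such measure $\Dis$,
a classifier $f$ is \emph{$\delta$-fair} if $|\Dis(f)|\le\delta$.
\end{definition}

For $K=2$, $\DEO$ is the equalized odds disparity used in \cite{ZJCD24,CH24}.
For $K>2$, it measures multi-class equality of opportunity \cite{XZ24}.

\subsection{Reweighted Rules and Their Price}

\begin{definition}[Reweighted Rule]\label{def:rule}
Fix $L\ge1$. Choose constants $w_{a,y}\ge0$ and measurable functions
$v_{a,y}:\X\to[1,L]$.
\begin{itemize}
\item An aware \emph{$L$-reweighted rule} predicts, almost surely, a label
maximizing $w_{a,y}v_{a,y}(x)g_{a,y}(x)$. We require each group to have some
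positive $w_{a,y}$.
\item A blind \emph{$L$-reweighted rule} predicts, almost surely, a label
maximizing $\sum_aw_{a,y}v_{a,y}(x)g_{a,y}(x)$. We require some $w_{a,y}$ to be
positive.
\end{itemize}
Ties may be broken in any way, including at random. When $L=1$, we speak of a
\emph{resampling rule}.
\end{definition}

Resampling rules are the minimizers of $\sum_{a,y}w_{a,y}e_{a,y}$. They are the
Bayes classifiers that can be obtained by changing the group-label proportions,
or by using nonnegative group-label costs. Aware resampling rules with $K=2$
are exactly the group-wise thresholding rules for $\P(Y=1\mid X,A)$.

For $L>1$, records with the same group and label may also be weighted
differently, by a factor of up to $L$. Some such limit is necessary, since
unrestricted weights can encode any classifier.

\begin{definition}[Price of Reweighting]
Fix $K$, a disparity measure, and either the aware or the blind setting. Let
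$T(\delta)$ be the least risk of a $\delta$-fair classifier. Let $T_L(\delta)$
be the infimum of the risk over $\delta$-fair $L$-reweighted rules. Define
\[
\Delta_L(\delta)=\sup_{\P}\,[T_L(\delta)-T(\delta)],\qquad
\rho_L(\delta)=\sup_{\P}\,T_L(\delta)/T(\delta).
\]
\end{definition}

Constant predictions are fair resampling rules, and the densities are positive,
so $0<T\le T_L\le T_1\le\kappa$. The weights may be chosen with full knowledge
of $\P$. A lower bound on $T_L$ therefore applies to every procedure for tuning
them.

\section{The Price of Resampling under Equalized Odds}\label{sec:aware}

In this section, classifiers are aware and the disparity measure is $\DEO$.

\subsection{When Thresholding Fails}

Let $C_a\subset[0,1]^K$ be the set of error vectors attainable in group $a$,
and let $U_a=C_a+[0,\infty)^K$. The interior of $U_a$ consists of the vectors
that some classifier improves strictly in every coordinate. Define
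\[
Q_a=\min_{z\in C_a}\pi\cdot z,\qquad Z_a=\{z\in C_a:\pi\cdot z=Q_a\}.
\]
Thus $Q_a$ is the Bayes error that group $a$ would have if its label
proportions were those of the whole population. It is attained by predicting a
maximizer of $\pi_yg_{a,y}(x)$.

\begin{proposition}[Criterion for Failure]\label{prop:crit}
Let $0\le\delta<1$. We have $T_1(\delta)=T(\delta)$ unless, for some ordering
$(a,b)$ of the two groups,
\begin{equation}\label{eq:crit}
z-\delta\one\in\inter U_a\quad\text{for some }z\in Z_b.
\end{equation}
If \eqref{eq:crit} holds, then $\delta<Q_b\le\kappa$, and:
\begin{itemize}
\item[(1)] $T(\delta)=Q_b-p_a\delta$, attained with $e_b=z$ and
$e_a=z-\delta\one$;
\item[(2)] $T_1(\delta)>T(\delta)$, provided that $Z_b$ is a single point;
\item[(3)] $T_1(\delta)-T(\delta)\le(1-\delta/Q_b)(\kappa-Q_b)$.
\end{itemize}
\end{proposition}

Condition \eqref{eq:crit} says that group $a$ is easier than group $b$ by more
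than $\delta$ in every class. The optimal classifier then makes avoidable
errors in group $a$. A resampling rule cannot do this. It must instead move
both groups away from their best operating points until their errors are close
enough.

\begin{corollary}[Failure in the Gaussian Model]\label{cor:gauss}
Let $K=2$ and $X\mid A=a,Y=y\sim\mathcal N(\mu_{a,y},\sigma^2I)$. Put
$d_a=\|\mu_{a,1}-\mu_{a,0}\|/\sigma$, and suppose $0<d_0<d_1$. Let
\[
z_y=\Phi\Big(-\frac{d_0}{2}+\frac{2y-1}{d_0}\log\frac{\pi_0}{\pi_1}\Big),
\qquad y\in\{0,1\},
\]
where $\Phi$ is the standard normal distribution function. Let
$\delta_c\in(0,\min_yz_y)$ be the unique solution of
$\Phi^{-1}(z_0-\delta_c)+\Phi^{-1}(z_1-\delta_c)=-d_1$. Then some group-wise
thresholding rule is $\delta$-fair Bayes-optimal under equalized odds if and
only if $\delta\ge\delta_c$.
\end{corollary}

With balanced labels, $\delta_c=\Phi(-d_0/2)-\Phi(-d_1/2)$, which is about
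$0.15$ for $d_0=1$ and $d_1=2$. The regression functions have densities in this
model, so the corollary contradicts the theorem in
\cite[Section 4.3.2]{ZJCD24}.

The gap in that proof can be located. The existence of its two multipliers is
checked when $\DO=\PD=\delta$, and the other sign patterns are taken to be
similar. In our example, $\DO=\delta$ and $\PD=-\delta$ at the optimum. The
multipliers are $(p_{1,1},-p_{1,0})$, and at this point the formula for the
threshold of group $1$ becomes $0/0$.

\subsection{The Worst-Case Loss}

Part (3) of Proposition~\ref{prop:crit} cannot be improved, for any value of
$Q_b$ and any group sizes. This leads to our first main result.

\begin{theorem}[Exact Price with the Protected Attribute]\label{thm:aware}
Consider aware classifiers and the measure $\DEO$. For all $K\ge2$, $L\ge1$ and
$0\le\delta<1$,
\[
\Delta_L(\delta)=\Big(\sqrt{1-1/K}-\sqrt\delta\Big)_+^2,\qquad
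\rho_L(\delta)=\max\Big\{1,\frac{1-1/K}{\delta}\Big\}.
\]
\end{theorem}

For binary labels, thresholding is therefore optimal for all distributions
precisely when $\delta\ge1/2$. For smaller $\delta>0$, it still comes within a
factor $1/(2\delta)$ of the optimum, however unbalanced the groups and labels
are. For $K>2$, the theorem determines how well a multi-class version of FUDS
can perform under equality of opportunity.

\section{The Price of Resampling without the Protected Attribute}
\label{sec:blind}

We now let $K=2$ and consider blind classifiers. The attribute may still be
used to choose the weights. For demographic parity,
\cite[Appendix B.3.1]{ZJCD24} prescribes proportions that are a common multiple
of
\[
\big(1+(2a-1)(1-2y)\,t/p_a\big)\,p_{a,y},
\]
where $t$ is the Lagrange multiplier of the constraint. These numbers define a
distribution only if $|t|\le\min\{p_0,p_1\}$. The prescriptions for $\DO$ and
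$\PD$ need similar bounds. The next example shows that these bounds can fail,
and that no other choice of proportions repairs the method.

\begin{proposition}[Failure in a Logistic Model]\label{prop:logit}
Let $p_0=p_1=1/2$ and $X\mid A=a\sim\mathcal N(2a-1,1)$. Let
$\P(Y=1\mid X,A)=1/(1+e^{-\gamma X})$ with $\gamma>2$. For each of $\DD$, $\DO$
and $\PD$, every blind resampling rule with zero disparity is constant, and
$T(0)<T_1(0)=1/2$.
\end{proposition}

This model satisfies the density assumptions of \cite{ZJCD24}. The obstacle is
that resampling moves the cutoff on $X$ but never changes the order in which
individuals are accepted. An accurate fair classifier has to depart from that
order. The same mechanism produces the worst case.

\begin{theorem}[Exact Price without the Protected Attribute]\label{thm:blind}
Consider blind classifiers. For all $L\ge1$ and $0\le\delta<1$,
\[
\Delta_L(\delta)=\frac{1-\delta}{2}\quad\text{for }\DD,\qquad\quad
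\Delta_L(\delta)=\frac{1-\delta}{(\sqrt2+\sqrt\delta)^2}
\quad\text{for }\DO\text{ and }\PD.
\]
Moreover, $\rho_L(\delta)=\infty$ for each of $\DD$, $\DO$, $\PD$ and $\DEO$.
\end{theorem}

The lower bounds use at most four feature values. For $\DD$, the fair
Bayes-optimal error in our examples tends to zero, while every fair reweighted
rule has error at least $(1-\delta)/2-o(1)$.

\section{Extension to a Multi-class Protected Attribute}\label{sec:ext}

Suppose that $A$ takes more than two values. We call a classifier $\delta$-fair
if it is $\delta$-fair for every pair of groups. A third group already makes
resampling lose accuracy at every nontrivial disparity level.

\begin{theorem}[Exact Price for Three or More Groups]\label{thm:multi}
Let $K=2$, $L\ge1$ and $0<\delta<1$. Fix any finite number of groups that is at
least three.
\begin{itemize}
\item[(1)] For aware classifiers under equalized odds,
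$\rho_L(\delta)=1+1/(2\delta)$.
\item[(2)] For blind classifiers under demographic parity,
$\Delta_L(\delta)=1/2$.
\end{itemize}
\end{theorem}

In part (2), an almost perfect fair classifier can exist while no fair
reweighted rule does appreciably better than a coin flip, even at
$\delta=0.99$.

\section{Summary and Discussion}\label{sec:dis}

We determined the worst-case loss of fair resampling under equalized odds, and
under each single constraint when the protected attribute is withheld. In both
settings the loss is substantial, and bounded individual weights do not reduce
it.

The cause is the same in both. A rule trained with nonnegative weights never
seeks errors, whereas the most accurate way to meet a parity constraint may be
to add errors for one group. Our formulas can thus also be read as the accuracy
cost of refusing this kind of levelling down. Relabeling and mixing
\cite{ABDLW18}, or general post-processing \cite{HPS16,XZ24}, avoid that cost.
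The blind plug-in rule of \cite{ZJCD24} is also unaffected, as is their blind
cost-sensitive risk if negative costs are permitted.

Our results concern population Bayes classifiers in the worst case, and the
loss on a particular dataset may be zero. Two questions remain open. For blind
classifiers under equalized odds, we found the error ratio but not the exact
excess error. It would also be useful to know how the price falls when the
regression functions are bounded away from zero and one.

\appendix
\section{Proofs}

\textbf{Additional conventions.} Classifiers form a convex, weak-$*$ compact
set, on which each $e_{a,y}$ is affine and continuous. Hence all sets of
attainable errors are convex and compact, $T(\delta)$ is attained, and $U_a$ is
closed and convex. Since $T_L\le T_1$, we prove upper bounds for $L=1$ and
lower bounds for arbitrary $L$. We often omit the argument $\delta$ and the
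dominating measure.

\subsection{Additional Lemmas}

The first lemma is the familiar geometry of ROC regions \cite{HPS16}; see
\cite{XZ23} for several classes. We include a proof of the form we need.

\begin{lemma}[Geometry of Error Vectors]\label{lem:geo}
Let $B_a=\partial U_a\cap[0,1]^K$.
\begin{itemize}
\item[(1)] The error vectors of aware resampling rules in group $a$ are exactly
the points of $B_a$.
\item[(2)] Every $z\in B_a$ satisfies $\sum_y(1-z_y)\ge1$. Every
$z\in U_a\cap[0,1]^K$ satisfying this inequality belongs to $C_a$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) A rule with weight vector $w$ in group $a$ minimizes $w\cdot z$ over $C_a$,
and hence over $U_a$. So its error vector lies in $B_a$.

Conversely, a point $z\in B_a$ minimizes $w\cdot z$ over $U_a$ for some
$w\ne0$. Since $U_a$ is closed upwards, $w\ge0$. Take $z'\in C_a$ with
$z'\le z$. Then $z'$ is also a minimizer, so it is the error vector of a rule
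with weights $w$, and $z'_y=z_y$ whenever $w_y>0$. If $w_y=0$, this rule never
predicts $y$, because the densities are positive. In that case
$1=z'_y\le z_y\le1$. Thus $z=z'$.

(2) Put $s=\sum_y(1-z_y)$. Classifiers that ignore $X$ attain all points of
$[0,1]^K$ with $s=1$. A point of $[0,1]^K$ with $s<1$ strictly exceeds one of
these in every coordinate, so it is interior to $U_a$. This proves the first
claim.

For the second, consider the ray $c\mapsto\one-c(\one-z)$. At $c=1/s\le1$ it
lies in $C_a$. At the largest $c\ge1$ for which it lies in $U_a$, it belongs to
$B_a\subset C_a$. By convexity, $z\in C_a$.
\end{proof}

Since $B_0\times B_1$ is compact, $T_1$ is attained in the setting of
Section~\ref{sec:aware}. The next two lemmas concern blind classifiers with
$K=2$.

\begin{lemma}[Neyman--Pearson Paths]\label{lem:path}
Let $G$ be a mixture of the densities $g_{a,1}$, and let $N$ be the density of
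$X$ given $Y=0$. For $s\in[0,1]$, let $h_s$ threshold $G/N$, with a constant
acceptance probability at the threshold, so that $\int(1-h_s)G=s$. Then:
\begin{itemize}
\item[(1)] each $h_s$ is a blind resampling rule, and $h_s$ decreases from
$h_0=1$ to $h_1=0$;
\item[(2)] every $e_{a,y}(h_s)$ is continuous in $s$;
\item[(3)] $\int h_sN=\min\{\int fN:\int(1-f)G=s\}$, and this is convex in $s$.
\end{itemize}
\end{lemma}

\begin{proof}
Claim (1) follows from the definitions. Monotonicity gives
$\int|h_s-h_{s'}|G=|s-s'|$. As $G>0$, each $g_{a,y}$ is absolutely continuous
with respect to $G$, which gives (2). The identity in (3) is the
Neyman--Pearson lemma \cite[Theorem 3.2.1]{LR05}, and convexity follows by
mixing classifiers.
\end{proof}

Call a classifier on $\{1,\dots,n\}$ a \emph{cutoff rule} if $f(x)>0$ implies
$f(x')=1$ for all $x'>x$.

\begin{lemma}[An Order That Reweighting Preserves]\label{lem:cut}
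Let $\X=\{1,\dots,n\}$, and allow any finite number of groups. Suppose that
each $g_{a,y}(x)$ is proportional to $r_y(x)k_{a,y}(x)$, where
$\ep\le k_{a,y}\le1$. Suppose also that $r_1(x)/r_0(x)$ is proportional to
$M^x$, where $M>(L/\ep)^2$. Then every blind $L$-reweighted rule is a cutoff
rule.
\end{lemma}

\begin{proof}
The score of label $y$ in Definition~\ref{def:rule} lies between
$\ep c_yr_y(x)$ and $Lc_yr_y(x)$, for constants $c_0,c_1\ge0$ that are not both
zero. If one of them is zero, the rule is constant. Otherwise, increasing $x$
by one multiplies the ratio of the two scores by at least $M(\ep/L)^2>1$.
\end{proof}

\subsection{Proofs of Results from Section~\ref{sec:aware}}

For either ordering $(a,b)$, a $\delta$-fair classifier has
$e_a\ge e_b-\delta\one$. Therefore
\begin{equation}\label{eq:low}
R(f)\ \ge\ \pi\cdot e_b(f)-p_a\delta\ \ge\ Q_b-p_a\delta .
\end{equation}
Both are equalities if and only if $e_a=e_b-\delta\one$ and $e_b\in Z_b$.

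\subsubsection{Proof of Proposition~\ref{prop:crit}}

\emph{Necessity of \eqref{eq:crit}.} Minimize $\sum_{a,y}p_{a,y}\xi_{a,y}$ over
all $\xi_a\in U_a\cap[0,1]^K$ with $\|\xi_0-\xi_1\|_\infty\le\delta$. The
minimum is attained and is at most $T$. If a minimizer lies in $B_0\times B_1$,
Lemma~\ref{lem:geo} gives $T_1=T$.

Otherwise, a minimizer has $\xi_a\in\inter U_a$ for some $a$. Let $b$ be the
other group. Any coordinate with $\xi_{a,y}>\xi_{b,y}-\delta$ could be lowered
slightly, so $\xi_a=\xi_b-\delta\one$. For $z'\in C_b$ and small $\ep>0$,
adding $\ep(z'-\xi_b)$ to both vectors preserves feasibility. It changes the
objective by $\ep\,\pi\cdot(z'-\xi_b)$, which must be nonnegative. Hence
$\pi\cdot\xi_b\le Q_b$. Since $\xi_b\in U_b$ and all $\pi_y>0$, this forces
$\xi_b\in Z_b$. So \eqref{eq:crit} holds.

From now on, assume \eqref{eq:crit} and write $Q=Q_b$. Interior points of $U_a$
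have positive coordinates, so every $z_j>\delta$, and $Q>\delta$. Comparison
with constant predictions gives $Q\le\min_j(1-\pi_j)\le\kappa$.

\emph{Claims (1) and (2).} We have $z\in B_b$. Applying both statements of
Lemma~\ref{lem:geo}(2) shows that $z-\delta\one\in C_a$. Thus the bound
\eqref{eq:low} is attained, which proves (1). If $Z_b=\{z\}$, every optimal
classifier has $e_a=z-\delta\one\notin B_a$. Since $T_1$ is attained, (2)
follows.

\emph{Claim (3).} We mix with a constant prediction, a device also used in
\cite{HPS16,PRWKW17}, and then return to the boundary. Fix a label $j$. Let
$c^j$ be the error vector of the constant prediction $j$, and put
$z^\lambda=(1-\lambda)z+\lambda c^j\in C_b$ for $\lambda\in[0,1]$.

The function $\tau(\xi)=\max\{s:\xi-s\one\in U_b\}$ is $1$-Lipschitz in the
supremum norm, because $U_b$ is closed upwards. It is nonnegative on $C_b$, and
$\tau(z)=0$. Hence
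\[
\zeta^\lambda=z^\lambda-\tau(z^\lambda)\one
\]
is a continuous path in $B_b$ with $\zeta^0=z$ and $\zeta^\lambda\le z^\lambda$.

The point $\zeta^\lambda-\delta\one$ is interior to $U_a$ at $\lambda=0$. It is
not interior at $\lambda=1-\delta/z_j$, where its $j$-th coordinate is at most
zero. So it lies in $B_a$ for some $\lambda\le1-\delta/z_j$. By
Lemma~\ref{lem:geo}, some $\delta$-fair resampling rule has $e_b=\zeta^\lambda$
and $e_a=\zeta^\lambda-\delta\one$. Its risk is at most
$\pi\cdot z^\lambda-p_a\delta=T+\lambda(1-\pi_j-Q)$. Thus $m=T_1-T$ satisfies
\begin{equation}\label{eq:each}
m\le(1-\delta/z_j)(1-\pi_j-Q)\qquad\text{for every }j.
\end{equation}

If $m=0$, there is nothing more to prove. If $\delta=0$, choose $j$ with
$\pi_j\ge1/K$. In the remaining case, \eqref{eq:each} shows that
$\beta_j=1-\pi_j-Q-m$ is positive and that $z_j\ge\delta(1+m/\beta_j)$. The
sequences $\pi_j$ and $1/\beta_j$ are ordered in the same way. Chebyshev's sum
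inequality and the arithmetic--harmonic mean inequality give
\[
\sum_j\frac{\pi_j}{\beta_j}\ \ge\ \frac1K\sum_j\frac1{\beta_j}
\ \ge\ \frac{K}{\sum_j\beta_j}=\frac1{\kappa-Q-m}.
\]
It follows that
\[
Q=\sum_j\pi_jz_j\ \ge\ \delta\Big(1+\frac{m}{\kappa-Q-m}\Big)
=\frac{\delta(\kappa-Q)}{\kappa-Q-m}.
\]
Rearranging yields $m\le(1-\delta/Q)(\kappa-Q)$. \qed

\subsubsection{Proof of Corollary~\ref{cor:gauss}}

Given $A=a$ and $Y=y$, the variable $\log(g_{a,1}/g_{a,0})(X)$ is normal with
mean $(2y-1)d_a^2/2$ and variance $d_a^2$. Thresholding it at $\theta$ gives
\[
e_{a,y}=\Phi\big(-d_a/2+(2y-1)\theta/d_a\big).
\]
Hence $\xi\in(0,1)^2$ is interior to $U_a$ exactly when
$\Phi^{-1}(\xi_0)+\Phi^{-1}(\xi_1)>-d_a$. Each $Z_a$ is the single point given
by $\theta=\log(\pi_0/\pi_1)$.

For the point of $Z_1$, the sum above is $-d_1<-d_0$. So \eqref{eq:crit} never
holds with $b=1$. With $b=0$, the sum for $z-\delta\one$ decreases continuously
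and strictly from $-d_0$ to $-\infty$ as $\delta$ goes from $0$ to $\min_yz_y$.
So \eqref{eq:crit} holds exactly when $\delta<\delta_c$. Now apply
Proposition~\ref{prop:crit}. \qed

\subsubsection{Proof of Theorem~\ref{thm:aware}}

\emph{Upper bounds.} Suppose that $T_1>T$, and take $Q=Q_b$ from
Proposition~\ref{prop:crit}. Then $\delta<Q\le\kappa$ and $T\ge Q-\delta$. By
claim (3),
\[
T_1-T\le\kappa+\delta-Q-\frac{\kappa\delta}{Q}\le(\sqrt\kappa-\sqrt\delta)^2,
\qquad
\frac{T_1}{T}\le1+\frac{\kappa-Q}{Q}\le\frac\kappa\delta .
\]
In particular, $T_1=T$ for every distribution when $\delta\ge\kappa$.

\emph{Lower bounds.} Let $\delta<u<\kappa$. Choose $0<\ep<u-\delta$ with
$1-\ep>L\ep$. Let $\X=\Y$ and $p_{a,y}=p_a/K$. Set $X=Y$ with probability $1-u$
in group $0$, and with probability $1-\ep$ in group $1$. Otherwise, let $X$ be
uniform on the remaining labels.

Then $Z_0=\{u\one\}$. Since $\ep\one\in C_1$, the point $(u-\delta)\one$ is
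interior to $U_1$. Proposition~\ref{prop:crit} gives $T=u-p_1\delta$.

Take any $\delta$-fair $L$-reweighted rule, and let $j$ maximize $w_{1,j}$.
Since $1-\ep>L\ep$, the rule predicts $j$ at $X=j$ in group $1$. Therefore
\begin{equation}\label{eq:easy}
e_{1,j}\le\ep,
\end{equation}
and fairness gives $e_{0,j}\le\delta+\ep$. Put
$S=\sum_{x\ne j}\P(\hY=j\mid X=x,A=0)$. From $1-e_{0,j}\le1-u+Su/(K-1)$, we get
\[
S\ge(K-1)\Big(1-\frac{\delta+\ep}{u}\Big).
\]

In group $0$, $X$ is uniform. Predicting a label other than $X$ raises the
conditional error by $1-u-u/(K-1)=1-u/\kappa$. So
$\pi\cdot e_0\ge u+(S/K)(1-u/\kappa)$. The first inequality in \eqref{eq:low}
now yields
\[
T_L-T\ \ge\ \Big(1-\frac{\delta+\ep}{u}\Big)(\kappa-u).
\]

Let $\ep\to0$. The value of $\Delta_L$ follows by taking
$u=\sqrt{\kappa\delta}$, or by letting $u\to0$ if $\delta=0$. For the ratio,
let $p_1\to1$, so that $T\to u-\delta$. This gives $\rho_L\ge\kappa/u$, and we
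let $u\downarrow\delta$. \qed

\subsection{Proofs of Results from Section~\ref{sec:blind}}

\subsubsection{Proof of Proposition~\ref{prop:logit}}

A resampling rule that gives one label zero total weight is constant. For any
other, the ratio of the two scores has the form
\[
e^{\gamma x}\,\frac{c_1e^{x}+c_2e^{-x}}{c_3e^{x}+c_4e^{-x}},\qquad c_i\ge0 .
\]
Its logarithmic derivative is at least $\gamma-2>0$. So the rule equals the
indicator of $\{x>\theta\}$ almost everywhere, for some finite $\theta$.

The density ratio of group $1$ to group $0$ is proportional to $e^{2x}$, both
unconditionally and given either label. Therefore $\DD$, $\DO$ and $\PD$ are
strictly positive for every such indicator. By symmetry $\pi_1=1/2$, and so
$T_1(0)=1/2$.

For any function $h$ with $|h|\le1/2$,
\[
R(1/2+h)=1/2-\E[h(X)\tanh(\gamma X/2)],\qquad
\Dis(1/2+h)=\E[h(X)\omega(X)],
\]
where $\omega$ is the difference of the two relevant conditional densities,
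divided by the density of $X$. For $\DD$, $\omega(x)=2\tanh x$. For $\DO$,
$\omega(x)\to0$ as $x\to-\infty$. For $\PD$, $\omega(x)\to0$ as $x\to\infty$.

In none of these cases is $\tanh(\gamma x/2)$ a multiple of $\omega$. So some
bounded $h$ has $\E[h(X)\omega(X)]=0$ and $\E[h(X)\tanh(\gamma X/2)]>0$.
Rescaling $h$ shows that $T(0)<1/2$. \qed

\medskip
The regression function and each $\omega$ are nonconstant and analytic. Their
values at $X$ therefore have densities, as assumed in \cite{ZJCD24}.

\subsubsection{Proof of Theorem~\ref{thm:blind} for Demographic Parity}
\label{pf:dd}

\emph{Upper bound.} Use Lemma~\ref{lem:path}, with $G$ the density of $X$ given
$Y=1$. This path contains an unconstrained Bayes classifier $f^\circ$. If
$f^\circ$ is $\delta$-fair, then $T_1=T$. Otherwise, after exchanging the groups
if necessary, $\DD(f^\circ)>\delta$.

Both ends of the path have $\DD=0$. By continuity, it contains rules
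$f_-\le f^\circ\le f_+$ with $\DD(f_\pm)=\delta$. These satisfy
$\P(\hY_{f_-}=1)\ge p_1\delta$ and $\P(\hY_{f_+}=0)\ge p_0\delta$. Moreover,
\begin{align*}
R(f_-)&=\pi_1-\P(\hY_{f_-}=1)+2\,\P(\hY_{f_-}=1,Y=0),\\
R(f_+)&=\pi_0-\P(\hY_{f_+}=0)+2\,\P(\hY_{f_+}=0,Y=1).
\end{align*}
The last probability in each line does not decrease when $f_\pm$ is replaced by
$f^\circ$. Adding the lines gives
\[
2T_1\le R(f_-)+R(f_+)\le1-\delta+2R(f^\circ)\le1-\delta+2T .
\]

\emph{Lower bound.} Put $d=\delta+\ep$ and $m=(1-d)/2-\ep$, with $\ep>0$ small
enough that $m\ge\ep$. Let $\X=\{1,2,3,4\}$ and $p_0=p_1=1/2$. Give $X$ the
distribution
\[
(d+\ep,\,m,\,m,\,\ep)\ \text{ in group }0,\qquad
(\ep,\,m,\,m,\,d+\ep)\ \text{ in group }1.
\]
In both groups, let the odds of $Y=1$ given $X=x$ be $M^{x-5/2}$, where
$M>(L/\ep)^2$. At each $x$, the less likely label has probability at most
$\ep$. By Lemma~\ref{lem:cut}, with $r_y(x)=\P(Y=y\mid X=x)$, every
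$L$-reweighted rule is a cutoff rule.

Here $\DD(f)=d\,(f(4)-f(1))$. So a $\delta$-fair classifier has $f(4)<1$ or
$f(1)>0$. For a cutoff rule, this forces $f(3)=0$ or $f(2)=1$. Hence
$T_L\ge m(1-\ep)$.

On the other hand, $f=(0,0,1,\delta/d)$ is $\delta$-fair, and its risk is at
most $\ep+(d/2+\ep)\,\ep/d\le3\ep$. Letting $\ep\to0$ gives
$\Delta_L\ge(1-\delta)/2$ and $\rho_L=\infty$. \qed

\subsubsection{Proof of Theorem~\ref{thm:blind} for the Remaining Measures}

Exchanging the labels turns $|\PD|$ into $|\DO|$, so we work with $\DO$. For
$\delta<u<1$, define
\[
\psi(u)=\frac{(u-\delta)(1-u)}{(2-\delta)u-\delta}.
\]
This is the value of $\pi_1(1-u)$ when $\pi_1=1-\pi_0$ solves
\begin{equation}\label{eq:bal}
\pi_1(1-\delta)=\pi_0(1-\delta/u).
\end{equation}
To maximize $\psi$, put $q=(2-\delta)u-\delta$, $\alpha=\delta(1-\delta)$ and
$\beta=2(1-\delta)$. Then $q$ ranges over $(\alpha,\beta)$, and
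$(2-\delta)^2\psi(u)=\alpha+\beta-q-\alpha\beta/q$. Therefore
\begin{equation}\label{eq:psi}
\sup_{\delta<u<1}\psi(u)=\frac{(\sqrt\beta-\sqrt\alpha)^2}{(2-\delta)^2}
=\frac{1-\delta}{(\sqrt2+\sqrt\delta)^2}.
\end{equation}

\emph{Upper bound.} As before, we may assume that an unconstrained Bayes
classifier $f^\circ$ has $\DO(f^\circ)>\delta$. Use Lemma~\ref{lem:path} with
$G=g_{0,1}$, and put
\[
J(s)=\pi_1s+\pi_0\int h_sN .
\]
This function is continuous and convex, with $J(0)=\pi_0$ and $J(1)=\pi_1$.
Every classifier satisfies
\begin{equation}\label{eq:lag}
R(f)+p_{1,1}\DO(f)=\pi_1e_{0,1}(f)+\pi_0\int fN\ \ge\ J(e_{0,1}(f)),
\end{equation}
with equality for $f=h_s$. Let $u$ minimize $J$. Then $h_u$ minimizes
$R+p_{1,1}\DO$, and
\begin{equation}\label{eq:Tlow}
T\ge J(u)-p_{1,1}\delta .
\end{equation}

Case (1): $\DO(h_u)=\delta$. The rule $h_u$ attains \eqref{eq:Tlow}, so
$T_1=T$.

Case (2): $\DO(h_u)<\delta$. The convex function
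$V(d)=\min\{R(f):\DO(f)=d\}$ has subgradient $-p_{1,1}$ at $\DO(h_u)$ and
subgradient $0$ at $\DO(f^\circ)$. As $\delta$ lies strictly between these
points, $V$ has a subgradient $-t$ at $\delta$ with $0\le t\le p_{1,1}$. A
classifier $f$ attaining $V(\delta)$ then minimizes
\[
R+t\,\DO=(p_{0,1}+t)e_{0,1}+(p_{1,1}-t)e_{1,1}+p_{0,0}e_{0,0}+p_{1,0}e_{1,0}.
\]
All four weights are nonnegative, so $f$ is a resampling rule. Any
$\delta$-fair $f'$ has $R(f')\ge R(f)+t(\delta-\DO(f'))\ge R(f)$. Again
$T_1=T$.

Case (3): $\DO(h_u)>\delta$. We have $\DO(h_s)\le s$ and $\DO(h_1)=0$, so
$\delta<u<1$. By continuity, there are $s_-\in[\delta,u)$ and $s_+\in(u,1]$
with $\DO(h_{s_\pm})=\delta$. By \eqref{eq:lag} and \eqref{eq:Tlow},
$T_1-T\le J(s_\pm)-J(u)$. Convexity and the bounds $\pi_1u\le J(u)\le\pi_0$
give
\begin{align*}
J(s_-)-J(u)&\le(1-s_-/u)(\pi_0-J(u))\le(1-\delta/u)(\pi_0-\pi_1u),\\
J(s_+)-J(u)&\le\pi_1-J(u)\le\pi_1(1-u).
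\end{align*}
For fixed $u$, the first bound decreases in $\pi_1$ and the second increases.
They agree exactly when \eqref{eq:bal} holds. So the smaller of them is at most
$\psi(u)$, and \eqref{eq:psi} completes the upper bound.

\emph{Lower bound.} Fix $u\in(\delta,1)$, and choose positive $p_{a,y}$
satisfying \eqref{eq:bal}. This implies $\pi_0\ge\pi_1$. On $\X=\{1,2,3\}$, let
\[
g_{0,1}=(1-3\ep)(u,1-u,0)+\ep\one,\qquad
g_{1,1}=(1-3\ep)(0,0,1)+\ep\one,
\]
and let $g_{0,0}(x)=g_{1,0}(x)$ be proportional to $M^{-x}$, where
$M>(L/\ep)^2$. Then $\PD(f)=0$ for every $f$, so the example applies equally to
$\DEO$. We have
\[
\DO(f)=(1-3\ep)\big[f(3)-uf(1)-(1-u)f(2)\big].
\]
As $\ep\to0$, the risk converges, uniformly in $f$, to
\[
\bar R(f)=\pi_0f(1)+p_{0,1}\big[1-uf(1)-(1-u)f(2)\big]
+p_{1,1}\big[1-f(3)\big].
\]
The classifier $(0,1,1-u+\delta)$ is $\delta$-fair. Hence
\begin{equation}\label{eq:up}
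\limsup_{\ep\to0}T\le\pi_1u-p_{1,1}\delta .
\end{equation}

By Lemma~\ref{lem:cut}, with $r_1=1$ and $r_0(x)=M^{-x}$, every $L$-reweighted
rule is a cutoff rule. Take $\ep$ so small that $\delta'=\delta/(1-3\ep)<u$.
There are three kinds of cutoff rule.
\begin{itemize}
\item The rule $(0,0,s)$ is $\delta$-fair only if $s\le\delta'$. In that case
$\bar R\ge\pi_1-p_{1,1}\delta'$.
\item The rule $(0,s,1)$ has $\DO\ge(1-3\ep)u>\delta$.
\item The rule $(s,1,1)$ is $\delta$-fair only if $s\ge1-\delta'/u$. Here
$\bar R=\pi_0s+p_{0,1}u(1-s)$ increases in $s$, because $\pi_0\ge\pi_1$. So
$\bar R\ge\pi_0(1-\delta'/u)+p_{0,1}\delta'$. By \eqref{eq:bal}, this bound
tends to $\pi_1-p_{1,1}\delta$.
\end{itemize}
Thus $\liminf_{\ep\to0}T_L\ge\pi_1-p_{1,1}\delta$. Together with \eqref{eq:up},
this gives $\Delta_L\ge\pi_1(1-u)=\psi(u)$, and we apply \eqref{eq:psi}.
Letting $p_{1,1}\to\pi_1$ gives $\rho_L\ge(1-\delta)/(u-\delta)$, which is
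unbounded as $u\downarrow\delta$. \qed

\subsection{Proofs of Results from Section~\ref{sec:ext}}

It suffices to construct the lower bounds with three groups. Further groups can
be added as copies of an existing one, with vanishing probability.

\subsubsection{Proof of Theorem~\ref{thm:multi}(1)}

\emph{Upper bound.} Take an optimal $\delta$-fair classifier, and put
$r_y=(\max_ae_{a,y}-\delta)_+$. Every group has $e_{a,y}\ge r_y$, so
$T\ge\pi_0r_0+\pi_1r_1$.

Fix a label $j$, and replace the prediction by $j$ with probability
$r_j/(r_j+\delta)$. Afterwards all errors on class $j$ are at most $\delta$,
and no difference between groups has grown. The risk has increased by at most
$(1-\pi_j)r_j/\delta$.

In each group $a$, now lower coordinate $j$ of the error vector until the
vector reaches $B_a$. These coordinates stay in $[0,\delta]$, so fairness is
preserved. By Lemma~\ref{lem:geo}, the result is attained by a resampling rule.
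Choosing the better label $j$ gives
\[
T_1-T\le\frac{\min\{\pi_1r_0,\pi_0r_1\}}{\delta}
\le\frac{\sqrt{\pi_0r_0\,\pi_1r_1}}{\delta}\le\frac{T}{2\delta}.
\]

\emph{Lower bound.} Let $0<\ep<r<(1-\delta)/2$, with $1-\ep>L\ep$. Let
$\X=\{0,1\}$. Specify the densities by requiring the rule $\hY=X$ to have the
error vectors
\[
e_0=(\ep,\ep),\qquad e_1=(\delta+r,\,r),\qquad e_2=(r,\,\delta+r).
\]
Random flips in group $0$ change $e_0$ to $(r,r)$ and make this rule
$\delta$-fair. As $p_{1,1}$ and $p_{2,0}$ both tend to $1/2$, the risk tends
uniformly to $(e_{1,1}+e_{2,0})/2$. Thus $\limsup T\le r$.

Take a $\delta$-fair $L$-reweighted rule. As in \eqref{eq:easy}, one coordinate
of $e_0$ is at most $\ep$. By symmetry, suppose that $e_{0,0}\le\ep$. Then
$e_{1,0}\le\delta+\ep$, and also $e_{2,1}\le e_{1,1}+\delta$. The likelihood
ratios satisfy $g_{1,1}/g_{1,0}\le(1-r)/(\delta+r)$ and
$g_{2,1}/g_{2,0}\le(1-\delta-r)/r$. Consequently,
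\[
e_{1,1}\ge\beta:=1-\frac{(\delta+\ep)(1-r)}{\delta+r},\qquad
e_{2,0}\ge\frac{r(1-\delta-e_{1,1})}{1-\delta-r}.
\]
Since $r<1-\delta-r$, these imply
\[
e_{1,1}+e_{2,0}\ge\beta+\frac{r(1-\delta-\beta)}{1-\delta-r}.
\]
As $\ep\to0$, we have $\beta\to r(1+\delta)/(\delta+r)$. Dividing by $2r$ and
then letting $r\to0$ gives
\[
\rho_L\ge\frac12\Big(\frac{1+\delta}{\delta}+1\Big)=1+\frac1{2\delta}.
\]
This matches the upper bound. \qed

\subsubsection{Proof of Theorem~\ref{thm:multi}(2)}

A constant prediction shows that $\Delta_L\le1/2$. For the lower bound, add a
group $2$ to the example of Section~\ref{pf:dd}. Give it the same regression
function, and the feature distribution
\[
(\ep,\ 1/2-\ep/2,\ 1/2-3\ep/2,\ \ep).
\]
Its third entry equals $m+\delta/2$. Under $f=(0,0,1,\delta/d)$, the acceptance
rate of group $2$ is therefore midway between those of groups $0$ and $1$. So
$f$ is still $\delta$-fair, and its error in group $2$ is at most $2\ep$.

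Lemma~\ref{lem:cut} still applies. Fairness between groups $0$ and $1$ again
forces every $\delta$-fair $L$-reweighted rule to reject at $x=3$ or to accept
at $x=2$. Its error in group $2$ is then at least $(1/2-3\ep/2)(1-\ep)$.
Letting $p_2\to1$ and $\ep\to0$ gives $\Delta_L\ge1/2$. \qed

\end{document}
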